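# Complete rules for conditional independence in incomplete vines and acyclic lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing nodes from a regular vine imposes a list of conditional independence statements. This list is *acyclic*: no statement separates two variables that occur together in an earlier one. We prove that the semigraphoid rules are complete for every acyclic list, and for a wider class that we call conservative. For each such list, one copula with a positive density satisfies exactly the derivable statements. This extends the completeness theorem for Bayesian networks. Implication from acyclic lists is shown to be PSPACE-complete. For a regular vine with arbitrary nodes removed, and no simplifying assumption on the remaining ones, we obtain a sound and complete separation rule that runs in polynomial time.

*Keywords:* Conditional independence; Semigraphoid; Regular vine copula

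## 1. Introduction

A graphical model is specified by a few conditional independence statements and is used through the many others that follow from them. For Bayesian networks this passage is well understood. The implied statements are those derivable by the semigraphoid rules (Dawid, 1979; Pearl, 1988), they can be read from the graph, and some distribution satisfies them and no others (Geiger et al., 1990; Meek, 1995).

Regular vines (Bedford and Cooke, 2002) specify independence differently. Each node carries a conditional copula of two variables, and removing the node makes that copula the independence copula. The resulting patterns have been studied by matching the vine with a graph. Kurowicka and Cooke (2006) and Hobæk Haff et al. (2016) use chordal graphs, and Müller and Czado (2018) use directed ones. Zhu and Kurowicka (2022) proved that m-saturated vines, whose remaining nodes are closed under taking descendants, correspond to strongly chordal graphs. They left open how to describe all independences when arbitrary nodes are missing.

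Their question is an instance of the implication problem for conditional independence. In general this problem has no finite axiomatization (Studený, 1992) and is undecidable (Li, 2023). The semigraphoid rules are known to be complete for the lists defining Bayesian networks, for marginal statements (Geiger et al., 1991), for saturated statements (Geiger and Pearl, 1993) and for two premises (Studený, 1994); see also Kenig (2023). None of these classes contains all incomplete vines. Rudas et al. (2010) proved smoothness for a class of independence models with hierarchically ordered margins. Our ordering condition is in the same spirit.

In this paper we show that the semigraphoid rules are complete whenever each statement can be imposed by merging two margins without disturbing the earlier statements' margins. This covers Bayesian networks, marginal independence and all non-simplified incomplete vines. It also covers lists that come from no vine or graph.

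The difficulty is that repeated merging produces nested sums and quotients, in which an unexpected cancellation could create a further independence. We exclude this by working modulo a large prime $p$, in a ring where every marginal density satisfies $1/f=f^{p-1}$. Each margin then has a leading term described by a finite hypergraph, and a count of small cuts shows that this term cannot vanish.

Section 2 contains the definitions. The completeness theorem is proved in Section 3. Section 4 gives algorithms for acyclic lists and for vines, and Section 5 concludes.

## 2. Background

Throughout, $V$ is a set of $n$ variables. Juxtaposition denotes union, and $U-v$ stands for $U\setminus\{v\}$.

### 2.1. Graphs

For a vertex set $Q$, let $N(Q)$ be the set of vertices outside $Q$ with a neighbor in $Q$. Put $N[v]=N(v)\cup\{v\}$. If $T$ is an inclusion-minimal separator of nonadjacent vertices $i,j$, then the components $Q_i\ni i$ and $Q_j\ni j$ left after deleting $T$ satisfy $N(Q_i)=N(Q_j)=T$.

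When subsets of $V$ carry coefficients or exponents, the associated **graph** joins two variables if they lie in a common set whose coefficient is nonzero.

### 2.2. Conditional independence

For disjoint $A,B,C\subseteq V$, the **statement** $(A,B|C)$ says that $X_A$ and $X_B$ are independent given $X_C$. Its **scope** is $ABC$. It is **elementary** if $|A|=|B|=1$. The semigraphoid rules are symmetry and

$$(A,BB'|C)\iff (A,B|C)\ \text{ and }\ (A,B'|BC).$$

The two forward implications are decomposition and weak union, and the backward one is contraction.

A statement is **derivable** from a list $\Sigma$ if it follows by these rules. Statements with $A$ or $B$ empty count as derivable. A statement is **implied** by $\Sigma$ if it holds for every random vector satisfying $\Sigma$. Derivable statements are implied.

### 2.3. Vines

A node $e$ of a regular vine, other than a single variable, has a conditioned pair $\{i_e,j_e\}$, a conditioning set $D_e$ and a constraint set $U_e=i_ej_eD_e$. Single variables also count as constraint sets. We use two standard facts (Bedford and Cooke, 2002; Kurowicka and Cooke, 2006).

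- **(V1)** The sets $U_e-i_e$ and $U_e-j_e$ are constraint sets, and so is $D_e$ unless it is empty.
- **(V2)** Every pair is the conditioned pair of exactly one node. Applied to the subvine below a node $g$, this shows that $\{i_e,j_e\}\subseteq U_g$ only if $e$ is $g$ or a descendant of $g$.

An **incomplete vine** is a regular vine with an arbitrary set of these nodes removed. Its list consists of the statements $(i_e,j_e|D_e)$ for the removed nodes. The copulas at the remaining nodes are unrestricted and may depend on the conditioning values.

### 2.4. Acyclic and conservative lists

Let $\Sigma=(\sigma_1,\dots,\sigma_m)$, where $\sigma_t=(A_t,B_t|C_t)$ has scope $M_t$.

**Definition 2.1** *(Acyclic list).* $\Sigma$ is acyclic if, for all $s<t$, the set $M_s$ does not meet both $A_t$ and $B_t$.

**Definition 2.2** *(Conservative list).* $\Sigma$ is conservative if the following holds for every $t$ and every strictly positive distribution $f$ on a finite product space that satisfies $\sigma_1,\dots,\sigma_{t-1}$. The **merger**

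$$f_{A_tC_t}\,f_{B_tC_t}/f_{C_t}$$

has the same margin as $f$ on $M_s\cap M_t$ for each $s<t$.

The merger is the Markov combination of Dawid and Lauritzen (1993). It preserves the margins on $A_tC_t$ and $B_tC_t$, so acyclic lists are conservative. The main examples are as follows.

1. The list of an incomplete vine, ordered tree by tree, is acyclic by (V2).
2. The list of a Bayesian network, with statements $(v,\text{ other predecessors}\,|\,\text{parents})$ in topological order, is acyclic. It remains so if the statement for $v$ is preceded by any of the statements $(v,w_k|w_1\dots w_{k-1})$, in order of $k$, where $w_1,w_2,\dots$ are the parents. This gives pair-copula Bayesian networks (Bauer and Czado, 2016) with independence copulas on arbitrary arcs.
3. Take any marginal statements $(A,B|\emptyset)$, add all their nontrivial restrictions to subsets of $A$ and $B$, and sort by size of scope. The list is conservative. Agreement on proper subsets of $AB$ follows from the restrictions. If an earlier $(A',B'|\emptyset)$ has the same scope, then $f_{AB}=f_{A\cap A'}f_{B\cap A'}f_{A\cap B'}f_{B\cap B'}=f_Af_B$.

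## 3. Relationship between implication and derivability

**Theorem 3.1.** *Let $\Sigma$ be a conservative list, for example an acyclic one. There is a copula with a strictly positive, piecewise constant density that satisfies exactly the statements derivable from $\Sigma$. In particular, a statement is implied by $\Sigma$ if and only if it is derivable from $\Sigma$.*

The hypothesis cannot simply be dropped. The statements $(1,2|3)$, $(1,3|4)$, $(1,4|2)$ concern distinct pairs but have no acyclic ordering. They imply $(1,3|2)$, which is not derivable (Studený, 1992).

Splitting statements into elementary ones preserves derivability, acyclicity and conservativity (Appendix A.1). We therefore assume $\sigma_t=(i_t,j_t|D_t)$. Section 3.1 constructs a generic distribution satisfying $\Sigma$. Section 3.2 develops the tool that excludes cancellation, and Section 3.3 completes the proof.

### 3.1. Merging margins

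Each variable takes values in $[d]=\{1,\dots,d\}$, with $d$ to be chosen. Densities are taken relative to the uniform distribution, and $E_Q$ denotes averaging over the coordinates in $Q$.

We construct functions $f_W$ of $x_W$ with $E_vf_W=f_{W-v}$ for $v\in W$. The family $\Delta$ of sets already treated is always closed under taking subsets. We start with $f_W=1$ for $|W|\le1$ and use two kinds of step.

**Free step.** Suppose $W\notin\Delta$ and all its proper subsets lie in $\Delta$. Let $\theta_W$ be a function on $[d]^W$ whose sum over each coordinate vanishes. Its values on $[d-1]^W$ determine it, and we take them to be new indeterminates. Put

$$f_W=\theta_W+\sum_{T\subsetneq W}(-1)^{|W\setminus T|+1}f_T. \tag{1}$$

Pairing $T$ with $Tv$ shows that $E_vf_W=f_{W-v}$. We call $W$ a **free set**.

**Merging step.** For a statement $(i,j|D)$ with scope $M$, suppose $M-i,M-j\in\Delta$. Put

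$$f_M=f_{M-i}f_{M-j}/f_D,$$

and add $M$ and its subsets to $\Delta$, with the margins of $f_M$.

For $t=1,\dots,m$, we add the missing subsets of $M_t-i_t$ and $M_t-j_t$ by free steps, and then merge for $\sigma_t$. Finally we add all remaining sets by free steps.

Write $z$ for the collection of indeterminates. Every value $f_W(x)$ equals $1$ at $z=0$. It lies in the ring $\mathcal O$ of fractions $a/b$, where $a,b\in\mathbb Z[1/d][z]$ and $b(0)=1$.

We must check that merging step $t$ agrees with the margins already defined. Extend those margins to $V$ by (1) with $\theta_W=0$. For small real $z$ this gives a positive distribution satisfying $\sigma_1,\dots,\sigma_{t-1}$. Conservativity gives agreement on every $M_s\cap M_t$ for these $z$, hence identically in $z$. Agreement on $M_t-i_t$ and $M_t-j_t$ is automatic.

For small real $z$, the final $f_V$ is a positive density satisfying $\Sigma$. Every derivable statement $(A,B|C)$ therefore satisfies

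$$f_{ABC}\,f_C=f_{AC}\,f_{BC} \tag{2}$$

identically in $z$. Our task is to prove the converse for some $d$.

### 3.2. Diagrams in characteristic $p$

Put $\ell_t=2(n+1)^t-1$. Fix any prime $p>\max(n,\ell_m^{\,n})$, and take $d\equiv1\pmod p$. Let $R$ be the quotient of $\mathbb F_p[z]$ by the $p$th powers of all indeterminates.

Every $u\in R$ with constant term $1$ satisfies $u^p=1$. Hence there is a reduction homomorphism $\mathcal O\to R$, and we now regard $f_W$ as $R$-valued. The operator $E_Q$ becomes summation.

Call a statement **valid** if (2) holds in $R$. Derivable statements are valid. If $f_{ABC}$ is a function of $x_{AC}$ times a function of $x_{BC}$, summation shows that $(A',B'|C)$ is valid for all $A'\subseteq A$ and $B'\subseteq B$.

We grade $R$ by treating the free sets in their order of construction. All indeterminates of $\theta_W$ receive the same positive degree, larger than the degree of every nonzero monomial in the earlier indeterminates. There are only finitely many such monomials. Thus $\theta_W$ is the part of highest degree in (1).

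**Definition 3.2** *(Diagram).* A diagram is a finite hypergraph without isolated nodes, in which hyperedges may be repeated. Its nodes are labeled by variables. The nodes of each hyperedge have distinct labels, and these labels form a free set. Each node is a **terminal** or an **inner node**. There is at most one terminal with each label, and we identify it with its label.

For a diagram $\Gamma$, define

$$Z(\Gamma)(x)=\sum_{\text{states of inner nodes}}\ \prod_{\text{hyperedges }h}\theta_{\mathrm{labels}(h)}(\text{states of the nodes of }h),$$

where terminal $v$ has state $x_v$. Its values are homogeneous of a degree $\deg\Gamma$, the sum of the degrees of the factors. The **product** of diagrams is their disjoint union with equal terminals identified, and $Z$ is multiplicative. Applying $E_v$ turns a terminal $v$ into an inner node.

**Paths** and **components** of a diagram refer to its incidence graph on hyperedges and inner nodes, so they never pass through terminals. A diagram has **level $t$** if its paths have at most $\ell_t$ vertices and it has at most $(p2^n)^t$ hyperedges.

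Isomorphisms act on nodes and hyperedges, and preserve incidence, labels and terminals. A diagram is **good** if

- it has at most $(p2^n)^{m+1}$ hyperedges,
- every inner node lies in at least two hyperedges, and
- it has no automorphism of order $p$.

**Lemma 3.3.** *For all sufficiently large $d\equiv1\pmod p$, every good diagram $\Gamma$ has $Z(\Gamma)\neq0$, and $Z(\Gamma')=Z(\Gamma)$ only if $\Gamma'\cong\Gamma$.*

The proof is in Appendix A.2. Automorphisms of order $p$ play a similar role in modular counting of graph homomorphisms (Faben and Jerrum, 2015). We fix such a $d$.

A function $\varphi$ has **leading diagram** $\Gamma$ if $\Gamma$ is good and all terms of $\varphi-Z(\Gamma)$ have degree below $\deg\Gamma$. By Lemma 3.3, a leading diagram is unique up to isomorphism.

A **factor system** of level $t\le m$ is a family $\mathcal P$ of subsets of $V$ with one function $\pi_S(x_S)$ for each $S\in\mathcal P$. Each $\pi_S$ must have constant term $1$ and a connected leading diagram $\Gamma_S$ of level $t$ with terminal set $S$. A **monomial** in the system is a product $\prod_S\pi_S^{\mu_S}$ with $0\le\mu_S<p$. Monomials form a group, since $\pi_S^p=1$.

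**Lemma 3.4.** *The monomial $\prod\pi_S^{\mu_S}$ has leading diagram $\prod\Gamma_S^{\mu_S}$. Its exponents are therefore unique. If a monomial has a connected leading diagram with terminal set $T$, then $T\in\mathcal P$ and the monomial is $\pi_T$.*

**Proof.** Leading terms multiply, so we need only check that the product diagram is good. The first two conditions are clear. An automorphism of order $p$ permutes the $\mu_S<p$ components with terminal set $S$, and hence preserves each of them. Each component is good, so the automorphism is the identity on it. Thus no such automorphism exists. The other claims follow by counting components. □

The next lemma is the key to excluding cancellation.

**Lemma 3.5.** *Consider a monomial $\prod\pi_S^{\mu_S}$ in a system of level $t-1<m$, and its graph. Let $A,B$ be disjoint sets with no edge between them. Let $Q$ be a nonempty connected vertex set in which every vertex has a neighbor in $A$ and a neighbor in $B$. Then*

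$$\Phi_Q=E_Q\prod_{S\cap Q\ne\emptyset}\pi_S^{\mu_S}$$

*has a connected leading diagram of level $t$ with terminal set $N(Q)$.*

**Proof.** The hypotheses make $Q$ disjoint from $AB$. Form $\prod_{S\cap Q\neq\emptyset}\Gamma_S^{\mu_S}$ and turn the terminals in $Q$ into inner nodes. Call the result $\Gamma$. Then $\Phi_Q$ equals $Z(\Gamma)$ plus terms of lower degree, and $\Gamma$ is connected with terminal set $N(Q)$.

A path visits at most $n$ nodes of $Q$, and between these visits it stays in one copy of some $\Gamma_S$. It therefore has at most $(n+1)\ell_{t-1}+n=\ell_t$ vertices. There are fewer than $p2^n$ copies, so $\Gamma$ has level $t$.

Call a path *crossing* if it runs from a hyperedge containing a terminal in $A$ to one containing a terminal in $B$. Call a set of inner nodes a *cut* if it meets all crossing paths. No $S$ with $\mu_S\ne0$ meets both $A$ and $B$, so $Q$ is a cut.

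Each $q\in Q$ lies in one such set meeting $A$ and in another meeting $B$. Their diagrams are connected, so some crossing path meets $Q$ only in $q$. Thus $q$ lies in at least two hyperedges, and $Q$ is an inclusion-minimal cut.

There are at most $\ell_t^{\,k}$ minimal cuts of size $k$. Indeed, order the crossing paths and list the elements of a minimal cut one at a time. At each stage, the first path avoiding the listed elements contains a further element of the cut, which leaves at most $\ell_t$ choices.

An automorphism of order $p$ permutes the fewer than $p$ minimal cuts of size $|Q|$, so it preserves $Q$. The nodes of $Q$ have distinct labels, so it fixes each of them. It is then an automorphism of the product diagram, contradicting Lemma 3.4. Hence $\Gamma$ is good. □

### 3.3. Construction of a factorization for every margin

**Proposition 3.6.** *At every stage of Section 3.1, with $t$ merging steps completed, there is a factor system $\mathcal P\subseteq\Delta$ of level $t$ such that:*

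- *(F1) for $W\in\Delta$, we have $f_W=\prod_{S\in\mathcal P,\,S\subseteq W}\pi_S^{\mu_S(W)}$, and $\mu_W(W)=1$ if $W\in\mathcal P$;*
- *(F2) every valid statement with scope in $\Delta$ is derivable.*

**Proof.** Comparing exponents in (2) shows that (F1) has the following consequence, for $ABC\in\Delta$:

$$(A,B|C)\text{ is valid}\iff\text{no }S\text{ with }\mu_S(ABC)\ne0\text{ meets both }A\text{ and }B. \tag{3}$$

We use induction on the steps, starting with $\mathcal P=\emptyset$. In a free step, add $W$ to $\mathcal P$ with $\pi_W=f_W$. Its leading diagram is a single hyperedge. By (3), no nontrivial statement with scope $W$ is valid, so both properties persist.

Now consider merging step $t$, for $(i,j|D)$ with scope $M$. Sets and factors present before this step are called *old*. In particular, every subset of $M$ that omits $i$ or $j$ is old.

Call $U$ *split* if $ij\subseteq U\subseteq M$ and $(i,j|U\setminus ij)$ is derivable. Thus $M$ is split. For split $U$,

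$$f_U=f_{U-i}f_{U-j}/f_{U\setminus ij}$$

is a monomial in old factors, none of which contains both $i$ and $j$. Denote its exponents by $\mu_S(U)$ and its graph on $U$ by $G(U)$. Let $K(U)$ be the set of common neighbors of $i$ and $j$ in $G(U)$.

**Step 1.** *Let $U$ be split and $s\in U\setminus K(U)$. Then $(s,U\setminus N[s]\,|\,N(s))$ is derivable. If $s\notin ij$, then $U-s$ is split, and $\mu_S(U-s)=\mu_S(U)$ unless $S\subseteq N[s]$.*

By symmetry, assume $j\notin N[s]$. If $s\ne i$, there is no edge between $j$ and $is$. Hence $(j,s|U\setminus ijs)$ is valid. Its scope is old, so it is derivable. Contraction with $(j,i|U\setminus ij)$ gives $(j,is|U\setminus ijs)$. Thus $U-s$ is split and $(s,j|U\setminus sj)$ is derivable. The latter also holds when $s=i$.

The statement $(s,(U-j)\setminus N[s]\,|\,N(s))$ is valid and has old scope, so it is derivable. Another contraction proves the first claim. It gives $f_Uf_{N(s)}=f_{N[s]}f_{U-s}$, and $N[s]$ is old. This proves the claim about exponents.

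**Step 2.** *Let $U$ be split, and let $A,B\subseteq U$ be nonempty and disjoint, with no edge between them in $G(U)$. Then some $s\in U\setminus K(U)$ has no neighbor in $A$ or no neighbor in $B$.*

Suppose not. Then $AB\subseteq K(U)$. Let $T$ be a minimal separator of $i$ and $j$ in $G(U)$. It contains $K(U)$, so Lemma 3.5 applies to every component $Q$ left after deleting $T$.

Let $Q_i$ be the component of $i$. The old margin $f_{U\setminus Q_i}$ equals $\Phi_{Q_i}$ times an old monomial. By (F1), $\Phi_{Q_i}$ is an old monomial. For any other component $Q$, the old margin $f_{U\setminus Q_iQ}$ equals $\Phi_{Q_i}\Phi_Q$ times an old monomial, so $\Phi_Q$ is one too. Lemma 3.4 gives $\Phi_Q=\pi_{N(Q)}$ for every component. Consequently

$$f_T=\prod_{S\subseteq T}\pi_S^{\mu_S(U)}\prod_Q\pi_{N(Q)}.$$

The number $k$ of components with $N(Q)=T$ satisfies $2\le k\le n<p$. Also $\mu_T(U)=0$, because $T$ meets both $A$ and $B$. So $T$ is an old member of $\mathcal P$ with $\mu_T(T)=k$, contradicting (F1).

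**Step 3.** *If $U=ABC$ is split and $G(U)$ has no edge between $A$ and $B$, then $(A,B|C)$ is derivable.*

We use induction on $|U|$ and may assume that $A,B$ are nonempty. Take $s$ from Step 2. After exchanging $A$ and $B$ if necessary, $N[s]$ is disjoint from $B$. If $s\in C$, move it into $A$; by weak union this only strengthens the claim.

Step 1 and weak union give $(s,B\,|\,(A-s)C)$. It remains to derive $(A-s,B|C)$, after which contraction finishes the proof. If $s\in ij$, this statement is valid and has old scope. Otherwise $U-s$ is split. Passing to $U-s$ changes only exponents of subsets of $N[s]$, so it creates no edge between $A-s$ and $B$. The induction hypothesis applies.

**Step 4.** *Extension of the factor system.*

Let $ij\subseteq W\subseteq M$. A *cover* of $W$ is a split set $U\supseteq W$ with $U\setminus W\subseteq K(U)$. One exists: start from $M$ and repeatedly delete a vertex that is outside $W$ and is not a common neighbor, using Step 1.

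The *components* of a cover are those of the subgraph of $G(U)$ induced on $U\setminus W$. Lemma 3.5 applies to each of them with $A=\{i\}$ and $B=\{j\}$, and

$$f_W=\prod_{S\subseteq W}\pi_S^{\mu_S(U)}\prod_Q\Phi_Q,\qquad ij\subseteq N(Q)\subseteq W. \tag{4}$$

We treat the sets $W$ in order of size. We extend $\mathcal P$ so that (F1) holds for $W$ and

$$\Phi_Q=\pi_{N(Q)}\quad\text{for every component }Q\text{ of every cover of }W. \tag{5}$$

First suppose $N(Q)\ne W$. Repeatedly delete from $U$ a vertex $s$ outside $Q\cup N(Q)$ that is not a common neighbor of $i,j$. Since $N[s]$ misses $Q$, Step 1 shows that no exponent of a set meeting $Q$ changes. Hence the edges at $Q$, the set $N(Q)$ and the function $\Phi_Q$ do not change. We end with a cover of $N(Q)$ that has $Q$ as a component. By induction, $\Phi_Q=\pi_{N(Q)}$.

Call $Q$ *full* if $N(Q)=W$. A cover has at most one full component, because $U\setminus K(U)\subseteq W$ and two full components would contradict Step 2. Thus (4) expresses $f_W$ as a monomial on proper subsets of $W$, multiplied by at most one further factor $\Phi_Q$.

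If $W$ is not old and some cover has a full component $Q$, add $W$ to $\mathcal P$ with $\pi_W=\Phi_Q$. Otherwise add nothing. In all cases we have a factor system of level $t$, and (F1) holds for $W$. For a full component $Q'$ of any cover, (4) now shows that $\Phi_{Q'}$ is a monomial. It equals $\pi_W$ by Lemma 3.4. This proves (5).

**Step 5.** *Property (F2).*

Let $(A,B|C)$ be valid, with scope $W$ such that $ij\subseteq W\subseteq M$. Take a cover $U$ of $W$. Each $N(Q)$ contains $ij$, so it does not occur in the first product of (4). It occurs between $1$ and $n<p$ times in the second. Hence no factor in (4) cancels.

By (3), no $N(Q)$ meets both $A$ and $B$, and neither does any $S\subseteq W$ with $\mu_S(U)\ne0$. Any other $S$ with $\mu_S(U)\neq0$ meets a component $Q$, and then $S\cap W\subseteq N(Q)$. So $G(U)$ has no edge between $A$ and $B$.

Add to $A$ the components adjacent to $A$, and add the other components to $B$. There is still no edge between the two sides. Step 3 derives the enlarged statement, and decomposition gives $(A,B|C)$. □

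**Proof of Theorem 3.1.** At the end of the construction, $\Delta$ contains all subsets of $V$. By (F2), a statement that is not derivable violates (2) in $R$, and hence in $\mathcal O$. Each such statement thus supplies a nonzero rational function of $z$.

Choose a small real $z$ at which none of these finitely many functions vanishes, as Meek (1995) does for Bayesian networks. Then $f_V$ is positive, has uniform univariate margins and satisfies exactly the derivable statements. The required copula density is $c(u)=f_V\big((\lceil du_v\rceil)_{v\in V}\big)$. □

## 4. Applications of the completeness theorem

The proof also gives rules for reading off the implied statements. We write $[S]$ for a formal symbol attached to a set $S$. Integer combinations of such symbols are the imsets of Studený (2005).

### 4.1. Acyclic lists

**Algorithm 1.** Factorization $\nu(W)$ for an acyclic list of elementary statements.

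1. If $|W|\le1$, return $0$.
2. If there is no $t$ with $i_tj_t\subseteq W\subseteq M_t$, return $[W]$.
3. Otherwise this $t$ is unique. Put $i=i_t$, $j=j_t$ and $U=M_t$.
4. Compute $\lambda=\nu(U-i)+\nu(U-j)-\nu(U\setminus ij)$.
5. If some $s\in U\setminus W$ is not a common neighbor of $i,j$ in the graph of $\lambda$, delete the first such $s$ from $U$ and go to line 4.
6. Return $\sum_{S\subseteq W}\lambda_S[S]+\sum_Q[N(Q)]$, where $Q$ runs over the components of that graph on $U\setminus W$.

**Theorem 4.1.** *An acyclic list, split into elementary statements, implies $(A,B|C)$ if and only if no set with a nonzero coefficient in $\nu(ABC)$ meets both $A$ and $B$. Deciding implication from acyclic lists is PSPACE-complete.*

**Proof.** By acyclicity, the sets added in merging step $t$ are exactly those with $i_tj_t\subseteq W\subseteq M_t$. So line 2 recognizes the free sets, and the calls in line 4 use only earlier statements.

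By induction, the absolute values of the coefficients at index $t$ sum to at most $(n+3)^t$. Choose $p>(n+3)^m$ in Section 3.2, so that no nonzero coefficient vanishes modulo $p$. Lines 4 and 5 then find a cover, and (4) and (5) give $\nu_S(W)\equiv\mu_S(W)\pmod p$. The criterion follows from (3), (F2) and Theorem 3.1.

Coefficients can be recomputed one at a time. The recursion has depth at most $m$. Each level stores a graph, a few sets and integers with polynomially many bits. Hence the problem is in PSPACE. Hardness is proved in Appendix A.3. □

### 4.2. Incomplete vines

For a vine there is a much faster rule. Put $\kappa(U)=0$ for $|U|\le1$. Using (V1), define

$$\kappa(U_e)=\begin{cases}[U_e]&\text{if }e\text{ remains},\\ \kappa(U_e-i_e)+\kappa(U_e-j_e)-\kappa(D_e)&\text{if }e\text{ is removed}.\end{cases}$$

Given $W$ and a combination $\lambda=\sum_e\lambda_e[U_e]$, call a variable $v\in U_e\setminus W$ **private to $e$** if $\lambda_e=1$ and $v$ lies in no other set with a nonzero coefficient.

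**Algorithm 2.** Test of $(A,B|C)$ in an incomplete vine.

1. Put $W=ABC$ and $\lambda=\kappa(V)$.
2. While some $v\in\{i_e,j_e\}$ is private to a node $e$, replace $\lambda$ by $\lambda-[U_e]+\kappa(U_e-v)$.
3. Accept if $C$ separates $A$ from $B$ in the graph of $\lambda$.

This parallels the rule of Lauritzen et al. (1990) for Bayesian networks, which passes to an ancestral set and then tests separation.

**Theorem 4.2.** *For every incomplete vine, with no simplifying assumption, Algorithm 2 accepts exactly the implied statements. It runs in time polynomial in $n$.*

**Proof.** There are $O(n^2)$ constraint sets. Each pass through line 2 removes a variable permanently, and all coefficients have absolute value at most $(n+1)3^n$. This gives the time bound.

Use the construction of Section 3 with $p>(n+1)3^n+1$. For each constraint set $U$, the combination $\kappa(U)$ records a factorization of $f_U$. Therefore

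$$f_W=E_{V\setminus W}\prod_e f_{U_e}^{\lambda_e}$$

holds initially. Line 2 preserves this identity, because it sums out a variable occurring in one factor only.

When the loop stops, sum out the remaining private variables. Each $U_e$ with $\lambda_e\ne0$ is replaced by a set $S_e$ with $i_ej_e\subseteq S_e\subseteq U_e$. If also $i_gj_g\subseteq S_e\subseteq U_g$, then (V2), applied twice, gives $g=e$. So the sets $S_e$ are distinct and free.

Form a diagram $\Gamma$ with one node for each variable in these sets, and with $S_e$ as a hyperedge repeated $\lambda_e\bmod p$ times. Its terminals are the nodes in $W$. No inner node is private, so each lies in at least two hyperedges. All labels are distinct, so automorphisms can only permute parallel hyperedges, in groups of fewer than $p$. Thus $\Gamma$ is good and is the leading diagram of $f_W$.

By Lemmas 3.3 and 3.4, the terminal sets of its components are exactly the sets $S$ with $\mu_S(W)\ne0$. One of them meets both $A$ and $B$ precisely when the graph of $\lambda$ has a path from $A$ to $B$ with no interior vertex in $W$. Here private variables can be omitted from any path, since their neighbors form a clique. Such a path exists precisely when $C$ fails to separate $A$ from $B$. Now apply (3), (F2) and Theorem 3.1. □

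**Corollary 4.3.** *Inclusion and equality of the models of two non-simplified incomplete vines on $V$ can be decided in polynomial time.*

**Proof.** Test each statement in the list of one vine by applying Algorithm 2 to the other. □

**Example 4.4.** Take the vine $V_1(5)$ of Zhu and Kurowicka (2022), with nodes

$$12,\ 23,\ 34,\ 35;\qquad 13|2,\ 24|3,\ 25|3;\qquad 14|23,\ 45|23;\qquad 15|234.$$

Keep only $34$, $35$, $13|2$ and $45|23$. Then $\kappa(V)=[123]+[2345]$.

For $(1,4|3)$, variable $5$ is private. Removing it leaves $[123]+[34]$, so the statement is implied. Likewise $(1,5|3)$ is implied. For $(1,45|3)$ nothing can be removed, and the path $1,2,4$ shows that the statement is not implied. No undirected graph or Bayesian network has this pattern, since in either the first two separations force the third.

## 5. Conclusion

For acyclic and conservative lists, the semigraphoid rules derive every probabilistic consequence, and a positive copula density realizes exactly these consequences. For non-simplified vines this answers the question of Zhu and Kurowicka (2022) with a polynomial-time rule.

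The results have the following limits.

- Simplified or Gaussian vines may satisfy further independences. Algorithm 2 is sound for them, but we do not claim that it is complete.
- The grid size $d$ in our construction is very large. We have not determined how few states suffice.
- Acyclicity can be checked directly. We give no efficient test for conservativity.

## Appendix A

### A.1. Splitting into elementary statements

Let $A=\{a_1,\dots,a_q\}$ and $B=\{b_1,\dots,b_r\}$. Replace $(A,B|C)$ by the pieces

$$(a_k,b_l\,|\,C\,a_1\dots a_{k-1}\,b_1\dots b_{l-1})$$

in lexicographic order of $(k,l)$. The pieces are jointly equivalent to the statement under the semigraphoid rules. No earlier piece contains both $a_k$ and $b_l$, so acyclicity is preserved.

For conservativity, let $f$ satisfy everything before piece $(k,l)$, and put $g=f_{AC}f_{BC}/f_C$. Contraction shows that $f$ satisfies $(a_1\dots a_{k-1},B|C)$ and $(a_1\dots a_k,b_1\dots b_{l-1}|C)$. So $f$ and $g$ agree on the scopes of the earlier pieces and on the two margins merged by piece $(k,l)$. Since $g$ satisfies that piece, its merger is a margin of $g$. The required agreement with earlier statements follows from conservativity of the original list.

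### A.2. Proof of Lemma 3.3

For a node $u$ of $\Gamma$, let $H_u$ be the set of hyperedges containing it. We assign to each state of each variable $v$ a *type*, which is a set of hyperedges.

- For each inner node $u$ labeled $v$ and each $T\subseteq H_u$, give type $T$ to one state if $|H_u\setminus T|$ is even, and to $p-1$ states if it is odd.
- If there is a terminal $u$ labeled $v$, give type $H_u$ to $p$ states.
- Give the remaining states, at least one, the empty type.

The size of good diagrams is bounded independently of $d$, so this is possible for all of them once $d$ is large.

Let $g_{h,v}(x)$ be $1$ if $h$ belongs to the type of state $x$ of $v$, and $0$ otherwise. For a nonempty set $J$ of hyperedges, inclusion and exclusion gives, in $\mathbb F_p$,

$$\sum_x\prod_{h\in J}g_{h,v}(x)=\begin{cases}1&\text{if }J=H_u\text{ for an inner node }u\text{ labeled }v,\\0&\text{otherwise.}\end{cases} \tag{6}$$

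Inner nodes have $|H_u|\ge2$, so each $g_{h,v}$ sums to zero.

Introduce commuting symbols $s_h$ with $s_h^2=0$, and substitute

$$\theta_W(x)=\sum_{h:\ \mathrm{labels}(h)=W}s_h\prod_{v\in W}g_{h,v}(x_v).$$

These functions have vanishing coordinate sums, and their values have $p$th power zero. The substitution therefore defines a homomorphism from $R$. Choose $x^*_v$ of type $H_u$ if $\Gamma$ has a terminal $u$ labeled $v$, and of empty type otherwise.

The coefficient of $\prod_hs_h$ in $Z(\Gamma')(x^*)$ is a sum over label-preserving bijections $\beta$ from the hyperedges of $\Gamma'$ to those of $\Gamma$. By (6), $\beta$ contributes $1$ if both conditions below hold, and $0$ otherwise.

- For each inner node $u'$, we have $\beta(H_{u'})=H_u$ for an inner node $u$ with the same label.
- For each terminal $u'$, we have $\beta(H_{u'})\subseteq H_u$ for a terminal $u$ with the same label.

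In each diagram, the sets $H_u$ of the nodes labeled $v$ partition the hyperedges whose labels include $v$. The two conditions therefore say exactly that $\beta$ is an isomorphism.

The coefficient is thus zero unless $\Gamma'\cong\Gamma$. In that case it is $|\mathrm{Aut}\,\Gamma|$, which is nonzero modulo $p$ by Cauchy's theorem. □

### A.3. PSPACE-hardness

We reduce from the truth of quantified Boolean formulas, which is PSPACE-complete (Stockmeyer and Meyer, 1973). The gates imitate the secret sharing scheme of Benaloh and Leichter (1990). Gadgets are reused as in hierarchical circuits (Lengauer and Wagner, 1992).

Take a prenex formula with negations only on variables. Let $I$ consist of all literals and a symbol $\top$. We build one acyclic list containing several gadgets. A *gadget* for a monotone Boolean function $g$ on subsets of $I$ is a set of variables $Y=\{c\}\cup\{y_u:u\in I\}$. We maintain two properties.

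1. If $g(O)=0$, the list implies $(c,y_O|\emptyset)$.
2. Arbitrarily close to the uniform distribution on $\pm1$-valued variables, there is a distribution satisfying the list with the following property for all gadgets. We have $Ec=0$, and whenever $g(O)=1$, some $T\subseteq O$ has $E[c\prod_{u\in T}y_u]\ne0$.

For a literal $w$, take new variables and the statement $(c,y_{I-w}|\emptyset)$. The density $1+\varepsilon cy_w$ shows that this is a gadget for the function "$w\in O$".

Now let $Y_1,Y_2$ be existing gadgets for $g_1,g_2$, possibly the same gadget. Let $\alpha_1,\alpha_2$ be partial maps from $I$ to $I$, and let $\circ$ be $\vee$ or $\wedge$. We construct a gadget for

$$g(O)=g_1(\alpha_1^{-1}O)\circ g_2(\alpha_2^{-1}O).$$

To *attach* a new variable $v$ to a set $X$ with parents $P\subseteq X$ means to append $(v,X\setminus P|P)$.

- For each $v\in Y_1$ in turn, attach a copy $v'$ to $Y_1$ and the previous copies, with parent $v$. This gives $Y'$. Separately form $Y''$ from $Y_2$.
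- Append $(Y',Y''|\emptyset)$.
- Take a new variable $c$. For $\wedge$, first append $(c,c'|\emptyset)$ and $(c,c''|\emptyset)$. In both cases attach $c$ to $Y'Y''$ with parents $c',c''$.
- Attach each new $y_u$ to $Y'Y''c$ and the previous new $y$'s. Its parents are the $y'_w$ with $\alpha_1(w)=u$ and the $y''_w$ with $\alpha_2(w)=u$.

No appended statement separates two variables from a common earlier scope, so the list remains acyclic.

*Property 1.* Let $P'\subseteq Y'$ and $P''\subseteq Y''$ be the parents of $y_O$. Given $Y'Y''c$, the law of $y_O$ depends only on $P'P''$. It thus suffices to show that $c$ is independent of $P'P''$.

Copies are generated separately from their originals. So $g_1(\alpha_1^{-1}O)=0$ makes $c'$ independent of $P'$, and likewise for the second gadget. For $\vee$ both independences hold, so $c'c''$ is independent of $P'P''$, and hence so is $c$.

For $\wedge$, suppose the first one holds. Then $c'$ is independent of $P'Y''$. The law of $c$ given $P'Y''$ therefore equals its law given $c''$, which is constant by $(c,c''|\emptyset)$.

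*Property 2.* Start from a distribution of the old variables, and generate each layer of copies with $E[v'|v]=\varepsilon v$. On $Y'Y''$ take the product of the two resulting margins. Let $E[c|c',c'']$ be $\varepsilon(c'+c'')$ for $\vee$ and $\varepsilon c'c''$ for $\wedge$. Since $Ec'=Ec''=0$, we have $Ec=0$ and the statements for $c$ hold. If $g(O)=1$, then $c$ has a nonzero mixed moment with some subset of $P'P''$.

Let the conditional mean of each $y_u$ be a multilinear polynomial in its parents. When $g(O)=1$, the moment $E[c\prod_{u\in O}y_u]$ is a nonzero polynomial in the coefficients. Small generic coefficients make all these moments nonzero.

We have specified three consistent margins: on the old variables with $Y'$, on the old variables with $Y''$, and on $Y'Y''Y$. Every scope lies within one of them. They can be taken arbitrarily close to uniform, so (1) with $\theta_W=0$ extends them to a joint distribution close to uniform.

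Finally, build the quantifier-free part of the formula using identity maps. Then process the quantifiers from the inside out, taking $Y_1=Y_2$ and using $\vee$ for $\exists\xi$ and $\wedge$ for $\forall\xi$. The map $\alpha_1$ sends $\xi$ to $\top$ and is undefined on $\bar\xi$, while $\alpha_2$ does the reverse. Both fix the other elements of $I$.

Each operation adds $O(|I|)$ variables and statements. For the last gadget, $g(\{\top\})$ is the truth value of the formula. Hence $(c,y_\top|\emptyset)$ is implied exactly when the formula is false. Since PSPACE is closed under complement, this proves hardness. □
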